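\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PFM}{\texttt{PolyakFM}}
\newcommand{\APFM}{\texttt{AnchoredPFM}}

\begin{document}

\title[What Hoffman's Bound Is Worth]{What Hoffman's Bound Is Worth\\ In The Stochastic Convex Feasibility Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given convex constraints $f_\omega(x)\le 0$ sampled from a probability measure $P$, we seek a point satisfying $P\{\omega \mid f_\omega(x)\le\epsilon\}\ge 1-\Gamma$. Renegar and Zhou showed that Polyak steps find one quickly if, at every infeasible point, a fixed proportion of the constraints exhibits H\"olderian growth. We ask what is possible when growth is known only in its classical form, as an error bound that holds for every subsystem and makes no reference to $P$. Hoffman's theorem, Slater's condition and strong convexity each supply such a bound. For methods that consult each sample a bounded number of times, we determine the optimal number of samples up to constant factors. It depends neither on $P$, nor on the number of constraints, nor on the dimension. For each degree of growth above one, the Renegar--Zhou rate is recovered. For linear growth with condition number $\kappa$, the answer is $\kappa^2\log^2(1/\epsilon)/\Gamma$, and the second logarithm cannot be removed. The optimal method skips constraints that are badly violated at a stored point. We show that the original method, which favors the most violated constraint, can need $\epsilon^{-2+\eta}$ iterations for any $\eta>0$, even when $\kappa$ is polylogarithmic in $1/\epsilon$.
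\end{abstract}

\maketitle

\section{{\bf Introduction}}

In the stochastic convex feasibility problem, a consistent system of convex constraints $f_\omega(x)\le 0$ ($\omega\in\Omega$) is accessible only by sampling from a probability space $(\Omega,\mathcal F,P)$. Renegar and Zhou \cite{RZ} proposed the goal of satisfying most of the constraints approximately:
\begin{equation}\label{goal}
P\{\omega \mid f_\omega(x)\le\epsilon\}\ \ge\ 1-\Gamma .
\end{equation}
Their method, a minibatch version of one due to Polyak \cite{Polyak}, reaches such a point with on the order of $1/(\Gamma\epsilon^2)$ samples.

Faster rates come from error bounds, which convert small violations into a small distance from the feasible set. The bounds used for sampling methods involve $P$. Either the \emph{expected} violation controls the distance \cite{Nedic,NN,CN}, or, as in \cite{RZ}, a fixed \emph{proportion} of the constraints does. Classical error bounds, beginning with Hoffman's for linear inequalities \cite{Hoffman}, concern the \emph{largest} violation. For $m$ equally likely constraints, the usual passage from the classical form to the others costs a factor of $m$, and for infinitely many constraints it gives nothing. Renegar and Zhou set Hoffman's bound aside for this reason: the one constraint that reveals the distance may never be drawn.

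Two observations suggest a second look. Hoffman's bound holds for every subsystem, and (\ref{goal}) allows us to abandon constraints that are rarely drawn. Is an error bound for all subsystems, with no hypothesis whatever on $P$, enough to reach (\ref{goal}) quickly?

We show that it is, and we find the price of assuming nothing about $P$. A modification of the Polyak method, storing one extra point and having one integer parameter, matches the Renegar--Zhou bound for each degree of growth $d>1$. For linear growth it needs $\log^2(1/\epsilon)$ where they need $\log(1/\epsilon)$. We prove a matching lower bound, uniformly in $d$, for all randomized methods that consult each sample a bounded number of times. Thus under Hoffman-type growth, the best attainable accuracy decays exponentially in the \emph{square root} of the number of samples. Lastly, we show that some modification is necessary, since the original method can be almost as slow as it is with no growth at all.

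Section~\ref{basics} fixes the setting. Each of the remaining three sections states a theorem, discusses it together with the related literature, and then proves it.

\section{{\bf Basics}}\label{basics}

The functions $f_\omega$ are finite and convex on a Euclidean space, and values and subgradient selections are taken to be measurable. For $S\subseteq\Omega$, points $x$ and scalars $t$, write
\[
X_S=\{x\mid f_\omega(x)\le 0 \textrm{ for all }\omega\in S\},\qquad
\Omega(x,t)=\{\omega\mid f_\omega(x)\le t\},
\]
and let $v(x,t)=1-P(\Omega(x,t))$. The goal (\ref{goal}) reads $v(x,\epsilon)\le\Gamma$. We assume $X_\Omega\neq\emptyset$. Let $x_0$ be the initial point, $z_0$ its projection onto $X_\Omega$, and $\B$ the closed ball with center $z_0$ and radius $\|x_0-z_0\|$. Every $f_\omega$ is assumed $M$-Lipschitz on a neighborhood of $\B$.

If $f_\omega(x)>0$, the \emph{Polyak step} for $f_\omega$ moves $x$ to $x_+=x-f_\omega(x)g/\|g\|^2$, where $g\in\partial f_\omega(x)$. We use the following standard inequality.

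\begin{prop}[{see \cite[Prop.~2.2]{RZ}}]\label{fejer}
If $f_\omega(z)\le 0$, then $\|x_+-z\|^2\le\|x-z\|^2-(f_\omega(x)/\|g\|)^2$.
\end{prop}

Taking $z=z_0$ shows that any sequence of Polyak steps from $x_0$ remains in $\B$, where $\|g\|\le M$.

An iteration of the method \PFM{} of \cite{RZ} draws $L$ independent samples and takes the Polyak step for the one having the largest value, if that value is positive. Let $p=1-(1-\Gamma)^L$. By \cite[Thm.~2.1]{RZ}, the expected number of iterations to reach (\ref{goal}) is at most $\frac1p(M\|x_0-z_0\|/\epsilon)^2$. The faster rates in \cite{RZ} require, for some $\Delta>\Gamma$, that
\begin{equation}\label{rzgrowth}
P\{\omega\mid f_\omega(x)\ge\mu\,\dist(x,X_\Omega)^d\}\ge\Delta\quad\textrm{for all }x\in\B\setminus X_\Omega .
\end{equation}
This is a strong requirement. It fails even for the constraints $x\le\omega$ on the real line, with $\omega$ uniform on $[0,1]$ and $x_0=1$. We assume the following instead.

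\begin{quote}
{\bf Hereditary Growth:} For some $\mu>0$ and $d\ge1$, every finite $S\subseteq\Omega$ satisfies
\[
\max_{\omega\in S}f_\omega(x)\ \ge\ \mu\,\dist(x,X_S)^d\quad\textrm{for all }x\in\B\setminus X_S .
\]
\end{quote}

The assumption holds in three familiar situations.
\begin{itemize}
\item \emph{Linear inequalities} whose normals come from a finite set, with arbitrary right-hand sides. Here $d=1$, and Hoffman's theorem \cite{Hoffman} gives a value $\mu$ depending only on the set of normals.
\item \emph{Slater's condition}, $f_\omega(\hat x)\le-\sigma<0$ for all $\omega$. Moving from $x$ toward $\hat x$ gives $d=1$ and $\mu=\sigma/\max_{x\in\B}\|x-\hat x\|$, as in Robinson \cite{Robinson}.
\item \emph{Strong convexity} of every $f_\omega$, with modulus $\sigma$. The function $\max_{\omega\in S}f_\omega$ is then strongly convex, and is nonnegative on the segment joining $x$ to its projection onto $X_S$. This gives $d=2$ and $\mu=\sigma/2$.
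\end{itemize}
An error bound for the full system alone would be worthless, since any system acquires one by adjoining the constraint $M\dist(x,X_\Omega)\le0$ with probability zero.

We use Hereditary Growth through the consequence
\begin{equation}\label{near}
\dist\big(y,X_{\Omega(y,t)}\big)\le(t/\mu)^{1/d}\quad\textrm{for all }y\in\B,\ t>0 .
\end{equation}
Indeed, each finite subsystem of $\Omega(y,t)$ has a solution in the closed ball of that radius about $y$, and the ball is compact.

Throughout, $R$ is an upper bound on $\|x_0-z_0\|$, and
\begin{equation}\label{range}
0<2\epsilon\le\mu R^d\le MR .
\end{equation}
(The last inequality is automatic if $R=\|x_0-z_0\|$.) Our bounds are expressed through
\[
\kappa=\frac{M}{\mu^{1/d}\epsilon^{1-1/d}},\qquad
\Lambda=\min\left\{\frac{d}{d-1},\ \log_2\frac{\mu R^d}{\epsilon}\right\},
\]
both of which are at least 1. When $d=1$, they are the condition number $M/\mu$ and $\log_2(\mu R/\epsilon)$. In this notation, the iteration bound proved under (\ref{rzgrowth}) in \cite[Thm.~3.1]{RZ} is $O(\kappa^2\Lambda/p)$, except that the logarithm there is of $MR/\epsilon$. For $L\le1/\Gamma$, this amounts to $O(\kappa^2\Lambda/\Gamma)$ samples.

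\section{{\bf Anchors}}\label{anchors}

Our method runs in phases. A phase has an \emph{anchor} $y$ and a \emph{level} $t$, and it attends only to the subsystem $\Omega(y,t)$, which by (\ref{near}) has a solution near $y$. The aim is to bring most of that subsystem down to level $t/2$. A coin toss decides when the phase ends.
\vspace{2mm}

\noindent\quad\APFM{} (Anchored Polyak Feasibility Method)
\begin{enumerate}
\item[0)] Input: $x_0$ and an integer $L\ge1$.\\
Initialization: Draw $L$ samples and let $t$ be the largest of their values at $x_0$. Set $x=y=x_0$ and $i=1$. If $t\le0$, halt.
\item[1)] With probability $1/(1+L\sqrt i\,)$, end the phase: set $y\leftarrow x$, $t\leftarrow t/2$, $i\leftarrow1$, and repeat Step 1. Otherwise go to Step 2.
\item[2)] Draw a sample $\omega$. If $f_\omega(x)>t/2$ and $f_\omega(y)\le t$, take the Polyak step for $f_\omega$ from $x$, and set $i\leftarrow i+1$.
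\item[3)] Return to Step 1.
\end{enumerate}

\begin{thm}\label{upper}
Assume Hereditary Growth and (\ref{range}). Let $\hat y$ be the first anchor of \APFM{} whose level is at most $\epsilon$. For every $P$,
\[
\E\,v(\hat y,\epsilon)\le 17\,\kappa\Lambda/L .
\]
Reaching $\hat y$ takes at most $16\kappa^2\Lambda$ Polyak steps, and the expected number of samples is at most $10L\kappa\Lambda$.
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item Choose $L=\lceil68\kappa\Lambda/\Gamma\rceil$. Two applications of Markov's inequality show that with probability at least $\frac12$, the point $\hat y$ satisfies (\ref{goal}) and is produced within
\begin{equation}\label{cost}
40L\kappa\Lambda=O(\kappa^2\Lambda^2/\Gamma)
\end{equation}
samples. For fixed $d>1$, the quantity $\Lambda$ is bounded, so this is the order obtained in \cite{RZ} under (\ref{rzgrowth}). Corollary~\ref{confident} removes the need to know $\kappa$ and $\Lambda$.

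\item For $m$ equally likely constraints and $d=1$, a classical error bound yields the contraction factor $1-1/(m\kappa^2)$ per sample. See Nedi\'c \cite{Nedic} and the recent account of Chakraborty and Nedi\'c \cite[\S\S2--3]{CN}, and see \cite{LL,DHN} for linear inequalities. Those results concern the distance to $X_\Omega$. With the goal (\ref{goal}), the factor $m$ is replaced by $\Lambda/\Gamma$. In finite-max minimization, Gladin, Popova and Babinskii \cite{GPB} also reduce the dependence on $m$, but by assuming that many components are nearly active. Under Slater's condition with a \emph{known} margin, the lengthened steps of \cite{Polyak} give a finite bound on the number of steps. We need no interior point.

\item Between two changes of $x$ or $t$, samples can be examined in parallel, using the first that qualifies in Step 2. With $L$ as in Remark 1 and minibatches of size $\lceil\Lambda/\Gamma\rceil$, the expected number of parallel rounds is $O(\kappa^2\Lambda)$.

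\item The ingredients have precedents. Halving a target level is the standard way to exploit growth \cite{RG,RZ}. Converting a bound on the number of updates into a bound on the error probability by stopping at a random time goes back at least to Helmbold and Warmuth \cite{HW}. Quantile Kaczmarz methods \cite{HNRS} skip large residuals to guard against corrupted equations. Here every constraint is valid, and the reason for skipping appears in \S\ref{cascades}. The factor $\sqrt i$ in Step 1 divides the effort among phases without knowledge of $M$, $\mu$ or $d$.
\end{enumerate}

The proof rests on an analysis of one phase, in terms of
\[
\phi(t)=\frac Mt\,\min\{R,\,(t/\mu)^{1/d}\}.
\]
This function is nonincreasing. By (\ref{range}), $\phi(\epsilon)=\kappa$ and $\phi(MR)=1$. Since $f_\omega(x_0)\le MR$ for all $\omega$, the level of every phase satisfies $\phi(t)\ge1$.

\begin{prop}\label{phase}
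A phase with anchor $y$ and level $t$ makes at most $4\phi(t)^2$ Polyak steps. Conditioned on the history before the phase, its expected number of samples is at most $\sqrt5\,L\phi(t)$, and the next anchor $y'$ satisfies
\[
\E\,v(y',t/2)\le v(y,t)+4\phi(t)/L .
\]
\end{prop}

\noindent{\bf Proof:} Let $S=\Omega(y,t)$, and let $z$ be the projection of $y$ onto $X_S$. From (\ref{near}) and $z_0\in X_S$ we get $\|y-z\|\le t\phi(t)/M$. The phase starts at $x=y$, and each step is for some $\omega\in S$ with $f_\omega(x)>t/2$. By Proposition~\ref{fejer}, each step decreases $\|x-z\|^2$ by more than $(t/2M)^2$. Hence the number of steps, $N$, is at most $4\phi(t)^2$.

It follows that $i\le4\phi(t)^2+1\le5\phi(t)^2$ throughout. Each toss therefore ends the phase with probability at least $1/(1+\sqrt5L\phi(t))$, which gives the bound on samples.

Let $\beta(x)=P\{\omega\in S\mid f_\omega(x)>t/2\}$, so that $v(y',t/2)\le v(y,t)+\beta(y')$. Suppose the $k$th toss of the phase is made in state $(x_k,i_k)$, and put $h_k=1/(1+L\sqrt{i_k})$. Given the past, this toss ends the phase at $y'=x_k$ with probability $h_k$, and leads to a Polyak step with probability
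\[
(1-h_k)\beta(x_k)=L\sqrt{i_k}\;h_k\,\beta(x_k).
\]
Summing over the tosses that are made,
\begin{align*}
\E\,\beta(y')=\E\sum_k h_k\beta(x_k)
&=\E\sum_k\frac{\mathbf 1\{\textrm{toss $k$ leads to a step}\}}{L\sqrt{i_k}}\\
&=\frac1L\,\E\sum_{i=1}^N\frac1{\sqrt i}\ \le\ \frac2L\,\E\sqrt N\ \le\ \frac{4\phi(t)}L ,
\end{align*}
as required. \hfill$\Box$
\vspace{2mm}

\noindent{\bf Proof of Theorem~\ref{upper}:} We first verify that
\begin{equation}\label{sum}
\sum_{j\ge0}\phi(2^j\epsilon)\le4\kappa\Lambda .
\end{equation}
If $d>1$, then $\phi(2^j\epsilon)\le\kappa\,2^{-j(1-1/d)}$. Since $1-2^{-s}\ge s/2$ on $[0,1]$, the sum is at most $2\kappa d/(d-1)$. For any $d$, let $\ell=\log_2(\mu R^d/\epsilon)\ge1$. At most $\ell+1$ terms have $2^j\epsilon<\mu R^d$, and each is at most $\kappa$. The others form a geometric series with ratio $\frac12$ and first term at most $\kappa$. The sum is thus also at most $(\ell+3)\kappa\le4\ell\kappa$, proving (\ref{sum}).

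The initial level determines all later levels. The phases completed before $\hat y$ is reached are those with $t>\epsilon$, and in increasing order their levels exceed $\epsilon,2\epsilon,4\epsilon,\dots$. So over these phases, $\sum\phi(t)\le4\kappa\Lambda$ and $\max\phi(t)\le\kappa$. By Proposition~\ref{phase} there are at most $16\kappa^2\Lambda$ steps, and the expected number of samples is at most $L+4\sqrt5L\kappa\Lambda\le10L\kappa\Lambda$.

For the initial level $t_0$, the quantity $\E\,v(x_0,t_0)$ is the probability that the last of $L+1$ independent samples has a value at $x_0$ strictly larger than all the others. By symmetry this is at most $1/(L+1)$. Adding the increments from Proposition~\ref{phase}, and using that $\hat y$ has level at most $\epsilon$, we obtain $\E\,v(\hat y,\epsilon)\le\frac1{L+1}+16\kappa\Lambda/L\le17\kappa\Lambda/L$. \hfill$\Box$
\vspace{2mm}

As in \cite[\S4]{RZ}, the user may wish to be confident in the answer while knowing none of the problem's constants. Doubling and validating suffices.

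\begin{cor}\label{confident}
Under the same assumptions, there is a method with inputs $x_0$, $\epsilon$ and $\Gamma,\alpha\in(0,1)$ whose output satisfies (\ref{goal}) with probability at least $1-\alpha$, and whose expected number of samples is
\[
O\Big(\frac{\kappa^2\Lambda^2+\ln(2\kappa\Lambda)\ln(1/\alpha)}{\Gamma}\Big).
\]
\end{cor}

\noindent{\bf Proof:} In round $r=1,2,\dots$, run \APFM{} afresh with $L=\lceil2^r/\Gamma\rceil$ to obtain $\hat y$. Then draw $m_r=\lceil\frac8\Gamma\ln(2^r/\alpha)\rceil$ samples, and output $\hat y$ if at most $\Gamma m_r/2$ of them have $f_\omega(\hat y)>\epsilon$. By Chernoff's inequality, a point with $v(\hat y,\epsilon)>\Gamma$ passes with probability at most $e^{-\Gamma m_r/8}\le\alpha2^{-r}$. These probabilities sum to at most $\alpha$.

By Markov's inequality, round $r$ rejects with probability at most $\frac2\Gamma\E\,v(\hat y,\epsilon)\le34\kappa\Lambda2^{-r}$. This is at most $\frac14$ once $r\ge r_*=\lceil\log_2(136\kappa\Lambda)\rceil$, so round $r_*+j$ is reached with probability at most $4^{-j}$. If reached, round $r$ uses $O((2^r\kappa\Lambda+\ln\frac1\alpha)/\Gamma)$ samples in expectation. Summing over $r$ gives the bound. \hfill$\Box$

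\section{{\bf Optimality}}\label{optimality}

The bound (\ref{cost}) has $\Lambda^2$ where the bound of \cite{RZ} has $\Lambda$. We now show that the extra factor is unavoidable.

A \emph{$q$-query method} draws samples one at a time. It is told the index $\omega$, and before its next draw it may request the value and a subgradient of $f_\omega$ at up to $q$ adaptively chosen points. It may be randomized, its memory and computation are unlimited, and its queries and output may be any points of the space. \APFM{} is a 2-query method. Any method that evaluates a fresh minibatch at one point, such as \PFM{}, can be run as a 1-query method.

\begin{thm}\label{lower}
Let $M,\mu,d,R,\epsilon$ satisfy (\ref{range}) and $\kappa\ge20$. Let $0<\Gamma\le\frac12$ and $q\ge1$. In a space of sufficiently large dimension, for every $q$-query method drawing at most
\[
N\le10^{-6}\,\frac{\kappa^2\Lambda^2}{q^2\,\Gamma}
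\]
samples, there is a finite system of $M$-Lipschitz constraints, with $\dist(x_0,X_\Omega)\le R$ and Hereditary Growth with constants $\mu$ and $d$, on which the output fails (\ref{goal}) with probability at least $\frac34$.
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item For each fixed $q\ge2$, Theorems~\ref{upper} and \ref{lower} show that the number of samples needed to succeed with probability $\frac12$ is $\Theta(\kappa^2\Lambda^2/\Gamma)$, with constants independent of $d$. For $d=1$ and large $N$, the best accuracy that $N$ samples can guarantee is $\epsilon=\mu R\exp(-\Theta(\sqrt{\Gamma N}/\kappa))$.

\item Lower bounds for one function with H\"olderian growth were stated by Nemirovskii and Nesterov \cite{NemNes}; see also Grimmer \cite{Grimmer}. Giving one hard function probability $2\Gamma$ cannot produce $\Lambda^2$, because (\ref{rzgrowth}) then holds. We borrow chains of hidden directions from Nemirovski and Yudin \cite{NY}, and their random choice from Woodworth and Srebro \cite{WS}. The new feature is a family of about $\Lambda$ constraints with nested solution sets, each of probability about $\Gamma/\Lambda$. Progress on one constraint carries over only to those of larger index. Total progress is therefore governed by the longest nondecreasing subsequence of the sampled indices.

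\item Some limit on the reuse of samples is needed. One can store a single batch and run the deterministic Polyak method on its maximum. Only $O(\kappa^2\Lambda)$ constraints influence the result, so by the leave-one-out argument familiar from scenario optimization \cite{CC}, a batch of size $O(\kappa^2\Lambda/\Gamma)$ suffices. That approach costs order $\kappa^4\Lambda^2/\Gamma$ function evaluations, however, against $\kappa^2\Lambda^2/\Gamma$ for \APFM{}. We do not know the optimal number of evaluations under unlimited reuse, nor whether $\Lambda^2$ is necessary for affine constraints.
\end{enumerate}

\noindent{\bf Proof of Theorem~\ref{lower}:} Let $x_0=0$, and put
\[
w=\lfloor\kappa^2/400\rfloor,\qquad r=\lceil\Lambda/2\rceil,\qquad K=wr,
\]
so that $Kr\ge\kappa^2\Lambda^2/3200$. We construct a normalized system and rescale it at the end.
\vspace{1mm}

\emph{The system.} Let the space be an orthogonal sum $E_1\oplus\dots\oplus E_r$ of subspaces of large dimension $D$, and let $\Pi_j$ be the projection onto $E_j\oplus\dots\oplus E_r$. Independently for each $i$, choose a uniformly random orthonormal sequence $e_{i,1},\dots,e_{i,K}$ in $E_i$. Call $s(k)=\lceil k/w\rceil$ the \emph{stage} of the index $k$. For $s=0,\dots,r$, define
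\[
z^s=\frac1{\sqrt w}\sum_{i=1}^r\ \sum_{k\le sw}2^{-i-s(k)}e_{i,k},\qquad z=z^r .
\]
Summing geometric series gives
\begin{equation}\label{tail}
\|z^s\|\le\tfrac13,\qquad \|\Pi_j(z^{s'}-z^{s-1})\|\le\tfrac43\,2^{-j-s}\quad(1\le s\le s'\le r).
\end{equation}
For $1\le j\le r$ and $1\le k\le K$, let
\begin{align*}
H_{j,k}(x)&=\|\Pi_j(x-z^{s(k)-1})\|+(5-k/K)\,2^{-j-s(k)},\\
F_{j,k}(x)&=H_{j,k}(x)-7\sqrt w\,\langle e_{j,k},x\rangle,\\
F_{j,K+1}(x)&=H_{j,K+1}(x)=\|\Pi_j(x-z)\|,\\
F_{j,0}(x)&=10\sqrt w\,(\|\Pi_jx\|-1).
\end{align*}
The function $f_j=\max_{0\le k\le K+1}F_{j,k}$ is convex and $10\sqrt w$-Lipschitz. Give each of $f_1,\dots,f_r$ probability $2\Gamma/r$, and give the remaining probability to the zero function. Queries are answered with the subgradient of least norm.

If $\Pi_jx=\Pi_jz$, then $F_{j,0}(x)<0$, and (\ref{tail}) gives $F_{j,k}(x)\le(\frac43+5-7)2^{-j-s(k)}<0$ for $1\le k\le K$. Consequently
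\[
X_{\{j\}}=\{x\mid\Pi_jx=\Pi_jz\},\qquad f_j(x)\ge F_{j,K+1}(x)=\dist(x,X_{\{j\}}).
\]
These sets increase with $j$, so the solution set of a subsystem is that of its smallest index. Hereditary Growth therefore holds with $\mu=d=1$, and $X_\Omega=\{z\}$.
\vspace{1mm}

\emph{What a query reveals.} Let $\gamma=4^{-r}/(6K)$. At every point,
\begin{equation}\label{gap}
H_{j,k}\ge H_{j,k'}+\gamma\qquad(1\le k<k'\le K+1).
\end{equation}
Indeed, if $k'\le K$ has the same stage as $k$, the difference is at least $4^{-r}/K$. Otherwise (\ref{tail}) shows it is at least $(4-\frac52-\frac43)2^{-j-s(k)}\ge4^{-r}/6$. Also, $F_{j,k}(x)\le8\sqrt w\,\|\Pi_jx\|+2$ for all $k\ge1$. Hence $F_{j,0}$ is the only active piece of $f_j$ when $\|\Pi_jx\|>6$.

For $0\le\nu<K$, say that $x$ is \emph{$(j,\nu)$-typical} if
\[
\|\Pi_jx\|>6,\qquad\textrm{or}\qquad 7\sqrt w\,|\langle e_{j,k},x\rangle|<\gamma/2\ \textrm{ for all }\nu<k\le K.
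\]
In the second case, (\ref{gap}) gives $F_{j,\nu+1}(x)>F_{j,k'}(x)$ for every $k'>\nu+1$. So in either case,
\begin{equation}\label{trunc}
f_j=\max_{0\le k\le\nu+1}F_{j,k}\quad\textrm{on a neighborhood of }x.
\end{equation}
The right side involves only the vectors $e_{i,k}$ with $i\ge j$ and $k\le\nu+1$. Moreover, using $F_{j,0}$ in the first case and $F_{j,K}$ in the second, a $(j,\nu)$-typical point satisfies
\begin{equation}\label{bad}
f_j(x)>3\cdot4^{-r}.
\end{equation}

\emph{A simulation.} Run the method against the following simulated oracle. It keeps counters $\nu_1\le\dots\le\nu_r$, initially zero, and regards $e_{i,k}$ as \emph{disclosed} if $k\le\nu_i$. A query to $f_j$ is answered using the right side of (\ref{trunc}) with $\nu=\nu_j$. Then $\nu_i$ is replaced by $\max\{\nu_i,\nu+1\}$ for all $i\ge j$. This keeps the counters ordered, and the answer depends only on vectors now disclosed. The simulation is aborted if $\nu_r$ reaches $K$.

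Condition on the samples, the method's random choices, and the vectors disclosed so far. The next query $x$ is then determined. Each undisclosed $e_{j,k}$ is uniform on the unit sphere of a subspace of $E_j$ of dimension at least $D-K$, so $\E\langle e_{j,k},x\rangle^2\le\|\Pi_jx\|^2/(D-K)$. The same applies to the output. There are at most $qN$ queries. By Chebyshev's inequality and a union bound, if $D$ is large then with probability at least $\frac78$,
\begin{itemize}
\item each query to $f_j$ is $(j,\nu_j)$-typical when it is made, and
\item the output, if the simulation is not aborted, is $(j,\nu_j)$-typical for every $j$.
\end{itemize}
When this event occurs and there is no abort, (\ref{trunc}) shows by induction that the simulated and true runs coincide. The output then satisfies (\ref{bad}) for every $j$.
\vspace{1mm}

\emph{The chance of an abort.} Let $\lambda_i$ be the length of the longest nondecreasing subsequence of the samples drawn so far having all its entries in $\{1,\dots,i\}$. For $i\ge j$, drawing $j$ changes $\lambda_i$ to $\max\{\lambda_i,\lambda_j+1\}$, and the ensuing queries raise $\nu_i$ to at most $\max\{\nu_i,\nu_j+q\}$. For $i<j$ nothing changes. By induction, $\nu_i\le q\lambda_i$.

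An abort thus requires a nondecreasing subsequence of length $l=\lceil K/q\rceil$. Since $r\le K\le ql$, the number of nondecreasing words of length $l$ on $r$ letters is $\binom{l+r-1}{l}\le(2eq)^l$. The probability of an abort is therefore at most
\[
\binom Nl(2eq)^l\Big(\frac{2\Gamma}r\Big)^l
\le\Big(\frac{4e^2q^2N\Gamma}{Kr}\Big)^l
\le\big(30\cdot3200\cdot10^{-6}\big)^l<\frac18 .
\]
So with probability at least $\frac34$, the output satisfies (\ref{bad}) for all $j$. By averaging, this remains true for some fixed choice of the vectors $e_{i,k}$.
\vspace{1mm}

\emph{Rescaling.} Let $R'=(2^\Lambda\epsilon/\mu)^{1/d}$ and $\mu'=2^\Lambda\epsilon/R'=\mu(R')^{d-1}$. The definition of $\Lambda$ gives
\[
R'\le R,\qquad \mu'=2^{\Lambda(1-1/d)}M/\kappa\le2M/\kappa .
\]
Replace $f_j(x)$ by $3R'\mu'f_j(x/(3R'))$. The Lipschitz constant becomes $10\sqrt w\,\mu'\le M$, and $\dist(x_0,X_\Omega)\le R'$. For $x\in\B$, every distance $\delta=\dist(x,X_S)$ is at most $R'$. Hence $\mu'\delta\ge\mu\delta^d$, and Hereditary Growth holds with the required constants. Finally, $4^r<2^{\Lambda+2}$, so (\ref{bad}) becomes $f_j(x)>9\cdot4^{-r}2^\Lambda\epsilon>\epsilon$. The constraints $f_1,\dots,f_r$ have total probability $2\Gamma$, and so the output fails (\ref{goal}). \hfill$\Box$

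\section{{\bf Cascades}}\label{cascades}

It remains to explain why \APFM{} skips valid constraints. A step for a rare, badly violated constraint moves closer to $X_\Omega$, but it can undo the progress made on common constraints. Such disturbances can be chained, with each constraint repeatedly upsetting a more common one.

\begin{thm}\label{slow}
For each $\eta>0$ there are a constant $C$ and arbitrarily small $\epsilon>0$ with the following property. For every $L\ge1$ and $0<\Gamma\le\frac12$, there is a finite system of piecewise-linear constraints with $M=R=2$, having Hereditary Growth with $d=1$ and $1/\mu\le\ln^C(1/\epsilon)$, on which the expected number of iterations for \PFM{} to reach (\ref{goal}) is at least
\[
\frac1p\,\epsilon^{-(2-\eta)},\qquad\textrm{where }p=1-(1-\Gamma)^L .
\]
\end{thm}

\noindent{\bf Remarks:}
\begin{enumerate}
\item With no growth assumption, \cite[Thm.~2.1]{RZ} gives the upper bound $16\epsilon^{-2}/p$. The exponent 2 is therefore sharp.
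\item On the same systems, (\ref{cost}) shows that \APFM{} needs only $\ln^{O(1)}(1/\epsilon)/\Gamma$ samples.
\end{enumerate}

\noindent{\bf Proof of Theorem~\ref{slow}:} Fix a positive integer $a$ with $2a/(a+2)>2-\eta$. For a large integer $n$, put
\[
\lambda=n^a,\quad T=\lambda^n,\quad b=\lceil2\lambda\ln(4T)\rceil,\quad
\theta=\big(4b(n+1)\big)^{-1/2},\quad \epsilon=\tfrac12\theta^{n+1}.
\]
On $\mathbb R^{n+2}$, with coordinates $\xi_0,\dots,\xi_{n+1}$, take the zero function together with
\[
f_j=\theta|\xi_j|+|\xi_{j+1}|\qquad(j=0,\dots,n),
\]
and start at the point with $\xi_j=\theta^j$. The values $M=R=2$ are valid. For any subsystem $S$, the set $X_S$ is the subspace on which the coordinates appearing in $S$ vanish. Each such coordinate has magnitude at most $\max_{j\in S}f_j/\theta$, so Hereditary Growth holds with $d=1$ and $\mu=\theta/\sqrt{n+2}$.

Say an iteration has \emph{type} $j$ if $j$ is the smallest index for which $f_j$ is in its minibatch. An iteration that draws only the zero function has no type. Let $p'=1-(1-2\Gamma)^L$, which by concavity is at most $2p$. Let $\pi$ be the distribution on $\{0,\dots,n\}$ with $\pi_j$ proportional to $\lambda^j$, and define $P$ by
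\[
1-\big(1-P\{0,\dots,j\}\big)^L=p'(\pi_0+\dots+\pi_j)\qquad(j=0,\dots,n).
\]
Then $P\{0,\dots,n\}=2\Gamma$, and each iteration independently has type $j$ with probability $p'\pi_j$.

Let $c_0$ count the iterations of type 0. For $j\ge1$, let $c_j$ count those of type $j$ since the latest one of type $j-1$, or since the start if there has been none. (Thus $c_{n+1}=0$.) Let $\mathcal E$ be the event that all counts remain at most $b$ during the first $T$ typed iterations. Since $\pi_0\le1/T$, Markov's inequality shows that $c_0$ exceeds $b$ with probability at most $1/b\le\frac14$. For another count to exceed $b$, one of the $T$ iterations must have a type $j\ge1$, with the next $b$ iterations of type $j-1$ or $j$ all being of type $j$. This has probability at most
\[
T\Big(\frac\lambda{1+\lambda}\Big)^b\le Te^{-b/(2\lambda)}\le\frac14 .
\]
Hence $\mathcal E$ has probability at least $\frac12$.

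Let $u_j=|\xi_j|/\theta^j$. We claim that on $\mathcal E$, throughout these iterations,
\begin{equation}\label{inv}
1-2\theta^2(jb+c_j)\le u_j\le1\qquad(j=0,\dots,n+1).
\end{equation}
This holds initially. Whenever it holds, every $u_j$ lies in $[\frac12,1]$, because $2\theta^2(n+1)b=\frac12$. Then
\begin{equation}\label{vals}
f_j=\theta^{j+1}(u_j+u_{j+1})\in[\theta^{j+1},2\theta^{j+1}] .
\end{equation}
As $\theta<\frac12$, these values strictly decrease in $j$, so an iteration of type $j$ takes the Polyak step for $f_j$. That step changes only $\xi_j$ and $\xi_{j+1}$, to values of magnitudes
\[
\frac{|\xi_j|-\theta|\xi_{j+1}|}{1+\theta^2}\qquad\textrm{and}\qquad\theta\,\frac{|\xi_j|-\theta|\xi_{j+1}|}{1+\theta^2}.
\]
In other words, both $u_j$ and $u_{j+1}$ are replaced by
\[
u_j-\frac{\theta^2(u_j+u_{j+1})}{1+\theta^2}\ \in\ [\,u_j-2\theta^2,\ u_j\,].
\]
Meanwhile $c_j$ increases by one, remaining at most $b$, and $c_{j+1}$ is reset to zero. So (\ref{inv}) is preserved, proving the claim.

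By (\ref{vals}), on $\mathcal E$ all of $f_0,\dots,f_n$ exceed $\epsilon$ through the $T$th typed iteration, and so (\ref{goal}) fails until then. The waiting times between typed iterations have mean $1/p'$ and are independent of the types. The expected number of iterations is therefore at least $T/(2p')\ge T/(4p)$.

Finally, as $n\to\infty$ we have $\theta^{-2}=n^{a+2+o(1)}$. Consequently $\ln(1/\epsilon)=(\frac{a+2}2+o(1))\,n\ln n$, whereas $\ln T=a\,n\ln n$. For all large $n$, it follows that $T/4\ge\epsilon^{-(2-\eta)}$ and $1/\mu=n^{(a+3)/2+o(1)}\le\ln^{a+2}(1/\epsilon)$. \hfill$\Box$

\end{document}
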